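# How Many Pixels Lie on the Hyperplanes of Craig's Simplex?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion unmixes hyperspectral data by finding the minimum-volume simplex that encloses the pixels. The HyperCSI algorithm builds each of the $N$ hyperplanes of this simplex from $N-1$ pixels. We ask how many pixels the hyperplanes really contain, for finite noiseless data. Suppose that Craig's simplex is unique, and that exactly $k$ of its hyperplanes fall short of $N-1$ affinely independent pixels, by $\delta_1\ge\dots\ge\delta_k\ge1$. We prove that
$$\textstyle\sum_{i=1}^k\max\{\delta_i-i+2,\,0\}\le N-1 .$$
Conversely, every sequence that satisfies this inequality with $0$ replaced by $1$ occurs. It follows that the average shortfall is below $\sqrt{2N}$, and that any number $k=o(N)$ of hyperplanes can all fall short by $(1-o(1))\sqrt{2N}$. For $N=q^2+q+1$ with $q$ a prime power, we construct an open family of data sets on which no choice of $N-1$ pixels gives the exact normal of any Craig hyperplane. We also show that the fewest zero abundances with which Craig's criterion can identify the endmembers is $N^2-\Theta(N^{3/2})$.

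**Index Terms:** Hyperspectral unmixing, Craig's criterion, minimum-volume enclosing simplex, active pixels, identifiability

## 1. INTRODUCTION

Hyperspectral unmixing recovers $N$ material spectra, called endmembers, from pixels that are convex combinations of them. Craig [1] proposed to estimate the endmembers by the vertices of a smallest simplex enclosing the data. The hyperplane-based Craig-simplex-identification (HyperCSI) algorithm of Lin, Chi, Wang and Chan [2] avoids volume computations by fitting each hyperplane to $N-1$ selected pixels. Its guarantee concerns noiseless data with Dirichlet abundances as the number of pixels tends to infinity. For finite data, this leaves open whether the $N(N-1)$ pixels being sought exist at all.

The same count appears in identifiability theory. The standard guarantees for Craig's criterion [3, 4] use versions of the sufficiently scattered condition, which forces at least $N-1$ pixels onto every facet [5, 6]. Less is known about what minimality itself forces. Klee [7] proved that every facet centroid lies in the convex hull of the data. In the plane, some smallest triangle has two sides flush with that hull [8, 9]. The contact types of minimal tetrahedra were analyzed by Vegter and Yap [10] and by Zhou and Suri [11]. These are the closest earlier results, and we claim no novelty for $N\le4$.

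This paper treats every $N\ge3$, for finite noiseless data. Theorem 1 limits the number of missing pixels for at least one Craig simplex of every data set. Theorem 2 is a near converse. Together they determine, within a factor of two, the least $N$ at which any prescribed list of shortfalls occurs for a unique Craig simplex. They determine it exactly when each of the $k$ shortfalls is at least $k-1$. Theorem 3 shows, for infinitely many $N$, that all hyperplanes can be short of about $\sqrt N$ pixels at once. For these $N$, no better pixel-selection rule can make HyperCSI exact on all finite data sets.

**Notation:** $\mathbf 1$ is the all-one vector, $e_i$ is the $i$th unit vector, and $I$ is the identity matrix. Inequalities between vectors are componentwise. $\|\cdot\|$ is the Euclidean or Frobenius norm.

## 2. SIGNAL MODEL AND PROBLEM STATEMENT

Let $N\ge3$. After dimension reduction, the $L$ pixels are
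$$x[n]=\sum_{i=1}^N s_i[n]\,\alpha_i\in\mathbb R^{N-1},\qquad n=1,\dots,L,$$
with endmembers $\alpha_i$ and abundance vectors $s[n]$. We assume:

- **(A1)** $s[n]\ge0$ for all $n$.
- **(A2)** $\mathbf 1^Ts[n]=1$ for all $n$.
- **(A3)** The pixels affinely span $\mathbb R^{N-1}$.

A *Craig simplex* is a simplex of least volume containing all pixels. The data set is *identifiable* if $\operatorname{conv}\{\alpha_1,\dots,\alpha_N\}$ is its only Craig simplex.

Let $\mathcal H_1,\dots,\mathcal H_N$ be the facet hyperplanes of a Craig simplex. Let $m_i$ be the largest number of affinely independent pixels on $\mathcal H_i$. The *deficiency* of $\mathcal H_i$ is
$$\delta_i=N-1-m_i .$$
Thus $\mathcal H_i$ is spanned by pixels exactly when $\delta_i=0$.

The *profile* $\delta=(\delta_1,\dots,\delta_k)$ lists the positive deficiencies in nonincreasing order. It *occurs for $N$* if it is the profile of the unique Craig simplex of some data set in $\mathbb R^{N-1}$. Our problem is to decide which profiles occur. The bounds use
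$$\Phi_0(\delta)=\sum_{i=1}^k\max\{\delta_i-i+2,0\},\qquad \Phi_1(\delta)=\sum_{i=1}^k\max\{\delta_i-i+2,1\}.$$

We need two standard facts. The first is the determinant formulation used in [12].

**(F1)** Let $s$ denote barycentric coordinates with respect to a simplex $\mathcal T$. Simplices with ordered vertices correspond to matrices $E$ with $\mathbf 1^TE=0$ and $I+E$ invertible. The simplex given by $E$ has barycentric coordinates $(I+E)s$ and volume $\operatorname{vol}(\mathcal T)/|\det(I+E)|$.

**(F2)** Simplices of bounded volume that contain a fixed ball lie in a bounded set. Every sequence of them therefore has a subsequence whose vertices converge to those of a simplex. In particular, Craig simplices exist.

## 3. PIXELS ON CRAIG'S HYPERPLANES

Our examples come from the following proposition, which reduces their construction to the positivity of one quadratic form. Its first-order part is Klee's centroid condition [7]. For an $N\times N$ matrix $F$ with zero diagonal, define
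$$Q(F)=\sum_{i\ne j}F_{ij}F_{ji}+\sum_j\Big(\sum_iF_{ij}\Big)^2. \tag{1}$$

**Proposition 1.** *For $i=1,\dots,N$, let $W_i$ be a subspace of $\{v\in\mathbb R^N: v_i=0,\ \mathbf 1^Tv=0\}$ of dimension $\delta_i$. Suppose that $Q(F)>0$ for every nonzero $F$ whose $i$th row lies in $W_i$ for all $i$. Then, for every endmember simplex $\mathcal T$ and every $\rho<1$, there is a data set of at most $N^2$ pixels with these properties:*

- *(a) It is identifiable.*
- *(b) $\mathcal H_i$ contains exactly $N-1-\delta_i$ pixels, and they are affinely independent.*
- *(c) Each endmember has abundance greater than $\rho$ in some pixel.*
- *(d) After any sufficiently small perturbation of the pixels, every Craig simplex, suitably numbered, has at most $N-1-\delta_i$ pixels on its $i$th hyperplane.*

*Proof:* We identify pixels with their abundance vectors.

*Contact pixels.* The space $Z_i=(W_i+\mathbb Re_i)^\perp$ has dimension $m_i=N-1-\delta_i$. It contains the facet centroid $g_i=(\mathbf 1-e_i)/(N-1)$. In the flat $Z_i\cap\{\mathbf 1^Ts=1\}$, choose affinely independent points $p_{i1},\dots,p_{im_i}$ such that
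$$g_i=\sum_a\lambda_{ia}p_{ia}\quad\text{with all }\lambda_{ia}>0 .$$
Take them close enough to $g_i$ that only their $i$th entry is zero and the others are positive. Whenever $\mathbf 1^TE=0$, we have
$$\operatorname{tr}E=-\sum_{i\neq j}E_{ij}=-(N-1)\sum_{i,a}\lambda_{ia}(Ep_{ia})_i. \tag{2}$$

*Local optimality.* We claim that every other simplex near $\mathcal T$ that contains the $p_{ia}$ has larger volume. Otherwise, (F1) gives nonzero matrices $E_\nu\to0$ with $\mathbf 1^TE_\nu=0$, $(E_\nu p_{ia})_i\ge0$, and
$$0\le\log\det(I+E_\nu)=\operatorname{tr}E_\nu-\tfrac12\operatorname{tr}(E_\nu^2)+O(\|E_\nu\|^3). \tag{3}$$
Pass to a subsequence with $E_\nu/\|E_\nu\|\to E\ne0$.

Dividing (3) by $\|E_\nu\|$ gives $\operatorname{tr}E\ge0$. The numbers $(Ep_{ia})_i$ are nonnegative, so (2) forces them all to vanish. Hence row $i$ of $E$ lies in $W_i+\mathbb Re_i$.

The off-diagonal part $F$ of $E$ therefore has its rows in the $W_i$, and $E_{jj}=-\sum_iF_{ij}$. Thus $F\ne0$ and $\operatorname{tr}(E^2)=Q(F)>0$. On the other hand, $\operatorname{tr}E_\nu\le0$ by (2), so dividing (3) by $\|E_\nu\|^2$ gives $\operatorname{tr}(E^2)\le0$. This contradiction proves the claim.

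*Global optimality.* Add $N$ interior pixels, one within distance $\eta$ of each vertex. For small $\eta$, (A3), (b) and (c) hold.

Suppose that (a) failed for some such choices with $\eta\to0$. There would be enclosing simplices $\mathcal T_\eta\ne\mathcal T$ of volume at most $\operatorname{vol}(\mathcal T)$. By (F2), a subsequence converges to a simplex that contains $\mathcal T$ and has no larger volume. That simplex is $\mathcal T$, which contradicts local optimality.

*Stability.* Consider data sets converging to the one just constructed. They are enclosed by dilations of $\mathcal T$ whose ratios tend to $1$. By (F2) and (a), their Craig simplices converge to $\mathcal T$. With suitable numbering, the barycentric coordinates of the pixels converge too. Positive coordinates thus remain positive, which gives (d). ∎

### 3.1. A Lower Bound on the Number of Pixels

**Theorem 1.** *Every finite data set satisfying (A3) has a Craig simplex such that, for every set $S$ of $j\ge1$ hyperplanes,*
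$$\sum_{i\in S}\delta_i\le N-1+\frac{j(j-3)}2. \tag{4}$$
*Consequently, its profile satisfies $\Phi_0(\delta)\le N-1$, and*
$$\sum_{i=1}^Nm_i\ge N^2-N\sqrt{2N-2}. \tag{5}$$

The proof moves the simplex at constant volume until it meets another pixel, as in the usual passage to a basic solution of a linear program. The main step is to find a direction along which the determinant is constant.

*Proof:* Choose a Craig simplex with the largest number of pixel–hyperplane incidences. Let $s[n]$ now denote barycentric coordinates with respect to it. Each hyperplane contains a pixel, since otherwise it could be moved inward. This proves (4) for $j=1$.

Let $j\ge2$, and suppose that (4) fails for $S$. Let $\mathcal E$ be the space of matrices $E$ such that:

- $\mathbf 1^TE=0$;
- the rows outside $S$ vanish;
- $(Es[n])_i=0$ whenever $s_i[n]=0$.

The last condition leaves $N-m_i=\delta_i+1$ dimensions for each row $i\in S$. Hence
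$$\dim\mathcal E\ge\sum_{i\in S}(\delta_i+1)-N\ge\frac{j(j-1)}2. \tag{6}$$

There are finitely many pixels. So for $E\in\mathcal E$ and small $\tau$ of either sign, $(I+\tau E)s[n]\ge0$ for all $n$. Minimality gives $\det(I+\tau E)\le1$, and therefore $\operatorname{tr}E=0$.

Every $E\in\mathcal E$ maps $\mathbb R^N$ into the $(j-1)$-dimensional space
$$Y=\{y:\ \mathbf 1^Ty=0,\ y_i=0\text{ for }i\notin S\}.$$
Thus the restriction $E|_Y$ also has trace zero. In a fixed basis of $Y$, it has $j(j-1)/2$ entries on or below the diagonal. By (6), some nonzero $E\in\mathcal E$ makes all of them vanish except possibly the last diagonal entry. The trace forces that entry to vanish too.

For this $E$, the restriction $E|_Y$ is strictly triangular. Hence $E^j=0$, and $\det(I+\tau E)=1$ for every $\tau$.

By (A3), some vector $Es[n]$ is nonzero. Its entries sum to zero, so one of them is negative. Hence there is a largest $\tau>0$ for which all vectors $(I+\tau E)s[n]$ are nonnegative. At this value, (F1) gives a Craig simplex that keeps every old incidence and has a new one. This contradicts our choice and proves (4).

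Now order the deficiencies nonincreasingly. Inequality (4) says that $\sum_{i\le j}(\delta_i-i+2)\le N-1$. The summands decrease, so $\Phi_0(\delta)\le N-1$.

Finally, take $j=\lceil\sqrt{2N-2}\,\rceil\le N$. The mean of the $j$ largest deficiencies is at most
$$\frac{N-1}j+\frac{j-3}2\le\sqrt{2N-2}-1. \tag{7}$$
The mean of all $N$ deficiencies is no larger, which gives (5). ∎

### 3.2. Examples with a Prescribed Profile

The next theorem, proved in the Appendix, shows how little Theorem 1 can be improved.

**Theorem 2.** *Every integer sequence $\delta_1\ge\dots\ge\delta_k\ge1$ with $\Phi_1(\delta)\le N-1$ occurs for $N$. For every endmember simplex and every $\rho<1$, it is realized by a data set with properties (a)–(d), where $\delta_i=0$ for $i>k$.*

**Corollary 1.**

1. *A profile with $\delta_k\ge k-1$ occurs for $N$ if and only if $\sum_i\delta_i\le N-1+k(k-3)/2$.*
2. *For any nonempty profile, put $M=\max\{k,\Phi_0(\delta)+1\}$. The least $N$ for which the profile occurs lies between $M$ and $2M$.*
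3. *Let $d(N,k)$ be the largest possible $k$th largest deficiency of a unique Craig simplex. If $\sqrt{2N}\le k\le N-1$, then*
$$\sqrt{2(N-1-k)}-2\le d(N,k)\le\sqrt{2N-2}-1 .$$
*If also $k=o(N)$, then $d(N,k)=(1+o(1))\sqrt{2N}$.*

*Proof:* In the first case, every term $\delta_i-i+2$ is at least $1$, so $\Phi_0=\Phi_1$. The second statement follows from $k\le N$ and $\Phi_1\le\Phi_0+k$.

The upper bound in the third statement is (7). For the lower bound, put $d=\lfloor\sqrt{2(N-1-k)}\rfloor-1$. We may assume $d\ge1$. Since $d\le k$, the profile consisting of $k$ copies of $d$ has $\Phi_1=k+d(d+1)/2\le N-1$. ∎

### 3.3. Examples with No Pixel-Spanned Hyperplane

Theorem 2 always leaves some hyperplanes spanned by pixels. A second construction makes all of them deficient.

**Theorem 3.** *Let $q$ be a prime power, $N=q^2+q+1$ and $L\ge N^2$. For every endmember simplex and every $\rho<1$, there is a data set of $L$ pixels satisfying (a)–(d) with $\delta_1=\dots=\delta_N=q-1$. This data set, and every sufficiently small perturbation of it, also has the following property:*

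- *(e) No hyperplane parallel to a facet of a Craig simplex contains $N-1$ pixels.*

*For i.i.d. Dirichlet abundances with any positive parameters, (e) holds with positive probability.*

*Proof:* Singer's theorem [13] gives a set $B\subset\mathbb Z_N$ of size $q+1$ such that every nonzero residue equals $b-a$ for exactly one pair $(a,b)\in B^2$. Translate $B$ so that $0\in B$, and put $B'=B\setminus\{0\}$. Every off-diagonal matrix position is then $(\ell+a,\ell+b)$ for exactly one $\ell\in\mathbb Z_N$ and one pair of distinct $a,b\in B$.

*The row spaces.* Fix an ordering of $B'$ and set $\varepsilon=1/(2q^2)$. For distinct $a,b\in B'$, let $\sigma(a,b)=\varepsilon$ if $a<b$ and $\sigma(a,b)=-\varepsilon$ if $a>b$. Let $\sigma(a,0)=1$. Introduce real variables $z_{\ell,a}$ for $\ell\in\mathbb Z_N$ and $a\in B'$, and define
$$F_{\ell+a,\ell+b}=\sigma(a,b)\,z_{\ell,a}\qquad(a\in B',\ b\in B\setminus\{a\}).$$
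All other entries are zero.

Row $i$ depends injectively on the $q$ variables $z_{i-a,a}$, which appear in no other row. We can therefore choose a $(q-1)$-dimensional space $W_i$ of such rows with entry sum zero.

*Positivity.* Put $y_\ell=\sum_az_{\ell,a}$. The first sum in (1) is
$$-\varepsilon^2\sum_\ell\sum_{a\ne b\in B'}z_{\ell,a}z_{\ell,b}=\varepsilon^2\big(\|z\|^2-\|y\|^2\big).$$
The vector of column sums is $y+r$, where $r_j=\sum_{a\ne b\in B'}\sigma(a,b)z_{j-b,a}$. Each $r_j$ has at most $q^2$ terms, and each variable occurs in at most $q$ of the $r_j$. By Cauchy–Schwarz, $\|r\|\le\varepsilon q^{3/2}\|z\|\le\|z\|/2$. We have
$$Q(F)=\varepsilon^2\big(\|z\|^2-\|y\|^2\big)+\|y+r\|^2 .$$
Let $z\ne0$. If $\|y\|<\|z\|$, this is positive. Otherwise $\|y+r\|\ge\|y\|/2$, and it is positive because $\varepsilon<1/2$. So Proposition 1 applies. Extra interior pixels bring the total to $L$ without affecting (a)–(d).

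*Property (e).* For $i\ne j$, the coordinate $s_i$ is not constant on the flat $Z_j\cap\{\mathbf 1^Ts=1\}$. If it were, $e_i-g_j$ would be orthogonal to $Z_j$, and hence would lie in $W_j$. But this vector has $N-1$ nonzero entries, whereas vectors in $W_j$ have at most $q^2<N-1$.

The conditions on the contact pixels are open within their flats. We may therefore choose these pixels, and then the interior pixels, so that for each $i$ the positive values $s_i[n]$ are pairwise distinct. Every value of $s_i$ is then taken by at most $N-q\le N-2$ pixels. This is (e).

As in the stability step of Proposition 1, distinct barycentric coordinates remain distinct under small perturbations. So (e) holds on a neighborhood of the data set. That neighborhood meets $(\operatorname{int}\mathcal T)^L$ in a nonempty open set, which has positive Dirichlet probability. ∎

**Corollary 2.** *Let $\zeta(N)$ be the least number of zero abundances $s_i[n]$ in a finite identifiable data set. Then*
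$$N^2-\sqrt2\,N^{3/2}\le\zeta(N)\le N^2-(1-o(1))N^{3/2}.$$

*Proof:* The lower bound follows from (5). For the upper bound, take the largest prime $q$ with $N_0=q^2+q+1\le N$. The prime number theorem gives $q=(1-o(1))\sqrt N$. Pad the matrices above with zero rows and columns, which leaves $Q$ unchanged. Proposition 1 then gives a data set with exactly $N(N-1)-N_0(q-1)$ zeros. ∎

**Remark 1.** HyperCSI takes each normal from a hyperplane through $N-1$ pixels, and its later steps only translate that hyperplane. On the data of Theorem 3, none of its normals belongs to a facet of a Craig simplex, however the pixels are selected. This is a statement about exact recovery at finite $L$. It gives no bound on the size of the error, and it does not contradict the limit theorem of [2].

**Remark 2.** The unperturbed data of Theorem 3 are identifiable with only $N-q$ zeros per endmember. The sufficiently scattered condition requires at least $N-1$ [5].

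## 4. NUMERICAL EXAMPLES

Proposition 1 can be checked by hand for $N=4$. Let row $i$ of $F$ be $z_i(e_{i+1}-e_{i+2})^T$, with indices modulo $4$. Then
$$Q(F)=\|z\|^2+(z_1-z_2+z_3-z_4)^2 .$$
Suitable contact pixels are the cyclic shifts of $(0,\frac14,\frac14,\frac12)$ and $(0,\frac25,\frac25,\frac15)$. After four nearly pure interior pixels are added, the unique Craig tetrahedron has two pixels on each plane.

Table 1 lists bounds on $\zeta(N)$. The lower bounds average (4) over all sets of size $j$, for the best $j$. The constructions are the example above and Theorem 3.

**Table 1.** Number of pixel–hyperplane incidences.

| $N$ | Lower bound | Construction | $N(N-1)$ |
|---|---|---|---|
| 4 | 8 | 8 | 12 |
| 7 | 28 | 35 | 42 |
| 13 | 112 | 130 | 156 |
| 31 | 737 | 806 | 930 |

## 5. CONCLUSIONS

We have measured how far Craig's simplex can be from having $N-1$ pixels on every hyperplane. For finite noiseless data with a unique Craig simplex:

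- A profile requires $\Phi_0\le N-1$, and it occurs whenever $\Phi_1\le N-1$.
- The largest deficiency that $k$ hyperplanes can all reach is $(1+o(1))\sqrt{2N}$, when $k\ge\sqrt{2N}$ and $k=o(N)$.
- The largest total deficiency lies between $(1-o(1))N^{3/2}$ and $\sqrt2\,N^{3/2}$.

We have not classified the profiles with $\Phi_0\le N-1<\Phi_1$. In particular, the leading constant of the total deficiency remains open.

## 6. APPENDIX: PROOF OF THEOREM 2

We first build a semidefinite form from polynomial evaluations, and then perturb it to a definite one.

Fix an integer $w\ge1$ and distinct reals $t_1,\dots,t_k$. Let $U_i$ be the $w$-dimensional space of real polynomials $u_i(x)=\sum_{a=0}^wu_{i,a}x^a$ with $u_i(t_i)=0$. For $u=(u_1,\dots,u_k)\in\bigoplus_iU_i$, define a matrix $A=A(u)$ by
$$A_{ab}=\sum_iu_{i,a}\,t_i^{\,b},\qquad0\le a,b\le w .$$
Expanding the trace gives $\operatorname{tr}(A^2)=\sum_{i\ne j}u_i(t_j)u_j(t_i)$. Hence
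$$\sum_{i\ne j}u_i(t_j)u_j(t_i)+\sum_{a<b}(A_{ab}-A_{ba})^2=\|A\|^2. \tag{8}$$
This form vanishes exactly on $K=\{u:A(u)=0\}$.

**Lemma 1.** *There are linear functionals $\beta_{ij}:U_i\to\mathbb R$ such that*
$$G(u)=\sum_{i\ne j}\beta_{ij}(u_i)\,u_j(t_i)$$
*is positive for every nonzero $u\in K$.*

*Proof:* Suppose not. We use the standard alternative for linear matrix inequalities. As the $\beta_{ij}$ vary, the forms $G|_K$ make up a linear space that misses the open cone of positive definite forms. Some nonzero linear functional therefore vanishes on this space and is nonnegative on the cone. By self-duality of the semidefinite cone, it has the form $G\mapsto\sum_rG(u^r)$, for finitely many $u^r\in K$ that are not all zero.

Take one $\beta_{ij}$ to be evaluation at $x$, and all the others to be zero. We obtain
$$\sum_ru_i^r(x)\,u_j^r(t_i)=0\quad\text{for all }i,j\text{ and all }x\in\mathbb R. \tag{9}$$
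The case $i=j$ holds because $u_i^r(t_i)=0$.

Define the polynomials
$$T_r(y,x)=\sum_ju_j^r(x)\prod_{l\ne j}(y-t_l).$$
Then $T_r(t_i,x)=\pi_iu_i^r(x)$, where $\pi_i=\prod_{l\ne i}(t_i-t_l)\ne0$. So the $T_r$ are not all zero.

Their degree in $x$ is at most $w$. For large $|y|$,
$$T_r(y,x)=\prod_l(y-t_l)\ \sum_{b\ge0}y^{-b-1}\sum_jt_j^{\,b}u_j^r(x).$$
The terms with $b\le w$ vanish because $A(u^r)=0$. Every nonzero $T_r$ thus has degree at most $k-w-2$ in $y$.

It follows that
$$H(x,y,z)=\sum_rT_r(z,x)\,T_r(y,z)$$
has degree at most $k-2$ in $z$. By (9), it vanishes at the $k$ values $z=t_i$. Hence $H$ is identically zero.

Let $(x-y)^p$ be the highest power of $x-y$ that divides every $T_r$, and write $T_r(y,x)=(x-y)^pR_r(y,x)$. Cancelling the common factor in $H$ gives the polynomial identity
$$\sum_rR_r(z,x)R_r(y,z)=0 .$$
Setting $x=y=z$ gives $\sum_rR_r(z,z)^2=0$ for all real $z$. So $x-y$ divides every $R_r$, which contradicts the choice of $p$. ∎

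Now let $\delta$ be as in Theorem 2, and take $w=\max\{i:\delta_i\ge i\}$. Then $\delta_i\ge w$ for $i\le w$, and $\delta_i\le w$ for $i>w$. Therefore
$$\Phi_1(\delta)=k+\binom{w+1}2+\sum_{i\le w}(\delta_i-w)\le N-1. \tag{10}$$

We define a matrix $F$ whose rows after the $k$th are zero. By (10), there is room for four disjoint groups of columns.

1. In the first $k$ columns, put $F_{ii}=0$ and $F_{ij}=u_i(t_j)+\varepsilon\beta_{ij}(u_i)$ for $j\ne i$.
2. Take one column for each pair $0\le a<b\le w$. Its entry in row $i$ is $u_{i,a}t_i^{\,b}-u_{i,b}t_i^{\,a}$, so its sum is $A_{ab}-A_{ba}$.
3. Give each row $i\le w$ a further $\delta_i-w$ columns. Each holds a new free variable in row $i$ and zeros elsewhere. Call the vector of these variables $z$.
4. Use one more column to make every row sum zero.

Any remaining columns are zero.

Only the first group contributes to the first sum in (1). Dropping some squared column sums and using (8), we get
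$$Q(F)\ge\|A(u)\|^2+2\varepsilon G(u)+\varepsilon^2\sum_{i\ne j}\beta_{ij}(u_i)\beta_{ji}(u_j)+\|z\|^2 .$$

We finish with the argument of Finsler's lemma. Write $u=u'+u''$ with $u'\in K$ and $u''\perp K$. The map $A$ is injective on $K^\perp$, and $G$ is positive definite on $K$. So there are constants $c,C>0$, independent of $\varepsilon>0$, such that
$$Q(F)\ge c\|u''\|^2+\varepsilon\big(c\|u'\|^2-C\|u''\|^2\big)-C\varepsilon^2\|u\|^2+\|z\|^2 .$$
For small $\varepsilon$, this is positive whenever $(u,z)\ne0$.

In particular, the map $(u,z)\mapsto F$ is injective. Different rows use different variables. Hence row $i$ ranges over a space of dimension $\delta_i$ for $i\le w$, and of dimension $w\ge\delta_i$ for $w<i\le k$. Let $W_i$ be a $\delta_i$-dimensional subspace of this space, and put $W_i=\{0\}$ for $i>k$. Proposition 1 completes the proof. ∎

## 7. REFERENCES

[1] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, 1994.

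[2] C.-H. Lin, C.-Y. Chi, Y.-H. Wang, and T.-H. Chan, "A fast hyperplane-based MVES algorithm for hyperspectral unmixing," *Proc. IEEE ICASSP*, 2015. Extended version: arXiv:1510.08917.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no pure-pixel case," arXiv:1406.5273.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, 2015.

[5] N. Gillis and R. Luce, "Checking the sufficiently scattered condition using a global non-convex optimization software," arXiv:2402.06019.

[6] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," arXiv:2007.11446.

[7] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, 1986.

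[8] V. Klee and M. C. Laskowski, "Finding the smallest triangles containing a given convex polygon," *J. Algorithms*, 1985.

[9] J. O'Rourke, A. Aggarwal, S. Maddila, and M. Baldwin, "An optimal algorithm for finding minimal enclosing triangles," *J. Algorithms*, 1986.

[10] G. Vegter and C. Yap, "Finding minimal circumscribing simplices, Part 1: Classifying local minima," manuscript, 1993.

[11] Y. Zhou and S. Suri, "Algorithms for a minimum volume enclosing simplex in three dimensions," *SIAM J. Comput.*, 2002.

[12] T.-H. Chan, C.-Y. Chi, Y.-M. Huang, and W.-K. Ma, "A convex analysis-based minimum-volume enclosing simplex algorithm for hyperspectral unmixing," *IEEE Trans. Signal Process.*, 2009.

[13] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, 1938.
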